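# HOMOTOPY TYPES OF PARATINGENTIALLY LIPSCHITZIAN CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Chao characterized the Aubin property relative to paratingentially Lipschitzian sets, in which chords make a uniformly acute angle with the tangent cone at their initial point. This class contains the convex and prox-regular sets, which are locally contractible. We determine how much of that topology survives in finite dimensions. A closed set satisfying the angle condition for all its chords is simply connected. A locally closed set satisfying it near a point is locally simply connected there. Conversely, every simply connected compact polyhedron is homotopy equivalent to a compact polyhedron, in a space of large dimension, that satisfies the condition for all its chords. Thus simple connectivity is the only homotopical obstruction to a compact polyhedral constraint set on which least squares with a feasible target has no spurious M-stationary points. Each of these homotopy types also occurs at arbitrarily small scales, so local contractibility can fail. As an application, over a closed set satisfying the condition for all chords, a closed-graph solution mapping that is everywhere strongly stable with bounded moduli splits into globally Lipschitz branches.

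**Keywords.** Paratingentially Lipschitzian sets; $(\varepsilon,\delta)$-regularity; Spurious stationary points; Simple connectivity; Relative strong Aubin property.

## 1. INTRODUCTION

Criteria for the stability of a solution mapping relative to a constraint set $\Omega$ depend on the geometry of $\Omega$. They were obtained for convex sets in [11] and for smooth manifolds in [17]. Shi and Chao [16] then proved graphical derivative criteria for stability and strong stability under a much weaker hypothesis. They call $\Omega$ *paratingentially Lipschitzian* at $\bar x$ if, for some $\kappa$,

$$\|x'-x\|\le \kappa\,\|\operatorname{Proj}_{T_\Omega(x)}(x'-x)\| \tag{1.1}$$

for all $x,x'\in\Omega$ near $\bar x$. They also propose a global approach to stability, for which they return to convex sets. We call a nonempty closed set *globally paratingentially Lipschitzian* if (1.1) holds for all $x,x'\in\Omega$ with one constant.

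Condition (1.1) has two other readings (Lemma 3.1 and Proposition 3.1). Its local form is $(\varepsilon,\delta)$-regularity with some $\varepsilon<1$, a notion from the theory of projection algorithms [2, 8]. For a compact polyhedron, its global form says that for every target $x'\in\Omega$ the problem

$$\text{minimize } \tfrac12\|x-x'\|^2\quad\text{subject to } x\in\Omega \tag{1.2}$$

has no M-stationary point except $x'$.

How far from convex can such a set be? The known topological results concern smaller classes, and they give contractibility. Sets of positive reach are locally contractible [4, 10], and paraconvex sets are retracts of the ambient space [12, 13]. A closed smooth submanifold satisfying (1.1) globally is contracted by the gradient flow of (1.2). A standard argument with the distance function gives contractibility whenever (1.1) holds globally with $\kappa<\sqrt2$ (Proposition 3.2). We know of no earlier result on the fundamental group or the higher homotopy groups for general $\kappa$.

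Our first contribution is that (1.1) excludes nontrivial loops, however large $\kappa$ is (Theorem 3.1). A loop in a ball of radius $r$ centered in $\Omega$ contracts within the concentric ball of radius $10\kappa r$, provided (1.1) holds near the larger ball. Apart from local closedness, no further regularity is assumed. The proof cuts the loop along curves leading to the center, as in the construction of short generators of a fundamental group [5]. It then uses (1.1) a second time to move the center, and iterates approximate fillings in the manner of [12].

Our second and main contribution is the converse (Theorem 4.1):

> *A compact polyhedron is homotopy equivalent to a globally paratingentially Lipschitzian compact polyhedron if and only if it is simply connected.*

The ambient dimension and the constant $\kappa$ depend on the homotopy type. For example, some finite union of polytopes has the homotopy type of the two-sphere, and yet (1.2) has a single M-stationary point for each feasible target. No such union has the homotopy type of a circle.

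The construction uses a phenomenon known from complementarity constraints: the topology of sublevel sets can change at a corner that is not M-stationary [9]. The difficulty is to put every change at such a corner, for all targets at once and with an objective symmetric in $x$ and $x'$. Simple connectivity provides the room to do this for both variables.

The third contribution concerns the local notion of [16]. Every simply connected compact polyhedron occurs, up to homotopy, as arbitrarily small retracts near one point of a paratingentially Lipschitzian set (Theorem 5.1). Local simple connectivity therefore cannot be improved even to local 2-connectivity.

The fourth contribution is a global form of relative strong stability (Theorem 6.1). Over a globally paratingentially Lipschitzian set, local single-valued branches of a closed-graph mapping extend to the whole set, provided they exist at every point of the graph and have uniformly bounded moduli.

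Section 2 collects the tools. Sections 3 and 4 prove the two halves of the characterization. Section 5 treats the local notion, Section 6 treats solution mappings, and Section 7 concludes.

**Notation.** $X$ and $Y$ are finite-dimensional Euclidean spaces, $\mathbb B$ is the closed unit ball, and $B(c,r):=c+r\mathbb B$. A compact polyhedron is a nonempty finite union of convex polytopes. Simply connected spaces are nonempty and path connected. Smooth means $C^\infty$.

## 2. PRELIMINARIES

**Definition 2.1** (Tangent and Normal Cones, [14]). Let $x\in\Omega\subset X$. The tangent cone $T_\Omega(x)$ consists of the limits of $(x^k-x)/t^k$ with $x^k\in\Omega$ and $t^k\downarrow0$. Its polar is the regular normal cone $\widehat N_\Omega(x)$. The limiting normal cone $N_\Omega(x)$ consists of the limits of regular normals at points of $\Omega$ tending to $x$. The point $x$ is *M-stationary* for a smooth function $f$ on $\Omega$ if $-\nabla f(x)\in N_\Omega(x)$.

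For closed sets, $N_\Omega$ has closed graph. The normal cone to a product is the product of the normal cones [14, Proposition 6.41]. Every normal to $T_\Omega(x)$, at any of its points, belongs to $N_\Omega(x)$ [14, Proposition 6.27].

**Definition 2.2** (Relative Strong Aubin Property, [16]). A mapping $S:X\rightrightarrows Y$ has the strong Aubin property relative to a closed set $\Omega$ at $(\bar x,\bar y)\in\operatorname{gph}S|_\Omega$ if there are neighborhoods $V$ of $\bar x$ and $W$ of $\bar y$ such that $x\mapsto S(x)\cap W$ is single-valued and Lipschitz on $\Omega\cap V$. The modulus $\operatorname{lip}_\Omega S(\bar x;\bar y)$ is then the infimum of the Lipschitz constants of these localizations.

**Theorem 2.1** (Viability, [1, Chapter 4]). *Let $\Gamma\subset X$ be locally compact. Let $F:\Gamma\rightrightarrows X$ be upper semicontinuous with nonempty compact convex values, and suppose that $F(y)\cap T_\Gamma(y)\ne\emptyset$ for all $y\in\Gamma$. Then from every point of $\Gamma$ there starts a local solution of $\dot y\in F(y)$ that remains in $\Gamma$.*

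**Theorem 2.2** (Cell Structure, [7, Proposition 4C.1]). *A simply connected compact polyhedron is homotopy equivalent to a finite CW complex with one $0$-cell and no $1$-cells.*

## 3. NECESSITY OF SIMPLE CONNECTIVITY

### 3.1. Definition and Basic Properties.

**Definition 3.1** (Property $(P_\kappa)$). Let $V\subset X$ be open and $\kappa\ge1$. A set $\Omega$ *satisfies $(P_\kappa)$ on $V$* if $\Omega\cap V$ is closed in $V$ and (1.1) holds for all $x,x'\in\Omega\cap V$.

**Lemma 3.1** (Equivalent Forms). *If $\Omega$ is locally closed at $x\in\Omega$, then for all $w\in X$,*

$$d(w,N_\Omega(x))\le\|\operatorname{Proj}_{T_\Omega(x)}w\|=\max_{u\in T_\Omega(x)\cap\mathbb B}\langle u,w\rangle\le d(w,\widehat N_\Omega(x)). \tag{3.1}$$

*Hence, if $\Omega\cap V$ is closed in $V$, each of the following conditions on all distinct $x,x'\in\Omega\cap V$ is equivalent to $(P_\kappa)$ on $V$:*

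(i) *some unit vector $u\in T_\Omega(x)$ satisfies $\langle u,x'-x\rangle\ge\|x'-x\|/\kappa$;*

(ii) *$d(x'-x,N_\Omega(x))\ge\|x'-x\|/\kappa$;*

(iii) *$\langle v,x'-x\rangle\le\sqrt{1-\kappa^{-2}}\,\|v\|\,\|x'-x\|$ for all $v\in N_\Omega(x)$.*

*Proof.* The equality in (3.1) follows by projecting $w$ onto each ray of $T_\Omega(x)$. If $p$ is a projection of $w$ onto $T_\Omega(x)$, then $w-p$ is normal to this cone at $p$, so $w-p\in N_\Omega(x)$. This gives the first inequality. For the last one, note that $\langle u,w\rangle\le\langle u,w-v\rangle$ when $u$ is tangent and $v$ is a regular normal.

Now (i) restates (1.1), and (ii) implies (1.1). Conversely, (1.1) gives (ii) for regular normals, and then for limiting normals by passing to the limit. Conditions (ii) and (iii) express the same bound on an angle. □

**Lemma 3.2** (Products and Perturbations). *If two sets satisfy $(P_\kappa)$ globally, so does their product. If $\Omega$ satisfies $(P_\kappa)$ globally and $g:\Omega\to X$ has Lipschitz constant at most $1/(8\kappa)$, then $(\mathrm{id}+g)(\Omega)$ is globally paratingentially Lipschitzian.*

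*Proof.* The first assertion follows from Lemma 3.1(ii). For the second, put $\varepsilon:=1/(8\kappa)$ and take $u$ as in Lemma 3.1(i). The image is closed. At $x+g(x)$ it has a tangent vector within $\varepsilon$ of $u$, obtained from a subsequence of difference quotients. The chord changes by at most $\varepsilon\|x'-x\|$. The new inner product is therefore at least $(1/\kappa-2\varepsilon-\varepsilon^2)\|x'-x\|$, which suffices. □

**Proposition 3.1** (Polyhedral Sets). *A compact polyhedron $\Omega$ is globally paratingentially Lipschitzian if and only if, for each $x'\in\Omega$, the only M-stationary point of (1.2) is $x'$.*

*Proof.* Necessity is Lemma 3.1(ii). For sufficiency, triangulate $\Omega$. On the relative interior of a simplex $F$, the regular normal cone is a fixed closed cone $N_F$, and $N_\Omega(x)=\bigcup_{F\ni x}N_F$. For any two simplices $F,F'$, the cone generated by the polytope $F'-F$ is closed. By hypothesis it meets $N_F$ only at $0$, so the two cones make a positive angle. There are finitely many pairs, and Lemma 3.1(ii) follows. □

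### 3.2. Contracting Loops.

In this subsection $\Omega$ satisfies $(P_\kappa)$ on $V$, and

$$\mu:=1/\kappa,\qquad \alpha:=\mu^2/16,\qquad\beta:=\mu^3/128 .$$

**Lemma 3.3** (Descent Curves). *Let $x,x'\in\Omega$ with $B(x',\|x-x'\|)\subset V$. There is a $1$-Lipschitz curve $\gamma:[0,T]\to\Omega$ from $x$ to $x'$ such that*

$$\|\gamma(t)-x'\|\le\|x-x'\|-\mu t. \tag{3.2}$$

*In particular, its length is at most $\kappa\|x-x'\|$.*

*Proof.* Apply Theorem 2.1 on $\Omega\cap V$ to
$$F(y):=\{u\in\mathbb B:\langle u,x'-y\rangle\ge\mu\|x'-y\|\}.$$
Until a solution reaches $x'$, its distance to $x'$ decreases at rate at least $\mu$. It stays in the compact set $\Omega\cap B(x',\|x-x'\|)$, so it can be continued until it reaches $x'$. □

We call $\gamma$ a *descent curve*.

**Lemma 3.4** (Moving the Center). *Let $c\in\Omega$ and $B(c,2r)\subset V$. Consider a loop formed by a path in $\Omega\cap B(c,r)$ of diameter at most $\mu r/8$ and descent curves from its two endpoints to $c$. This loop lies in $B(c',(1-\beta)r)$ for some $c'\in\Omega\cap B(c,\alpha r)$.*

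*Proof.* The loop lies in $B(c,r)$. Let $x$ be an endpoint of the path. If $\|x-c\|\le r/2$, the loop lies in $B(c,5r/8)$, and we take $c'=c$.

Otherwise, follow a descent curve *from $c$ to $x$* for time $\alpha r$, reaching $c'=c+w$. Then $\|w\|\le\alpha r$ and $\|x-c-w\|\le\|x-c\|-\mu\alpha r$. Hence

$$\langle w,x-c\rangle\ge\mu\alpha r\|x-c\|\ge\mu\alpha r^2/2 .$$

Let $y$ lie on the loop. If $\|y-x\|\le\mu r/4$, then $\langle w,y-c\rangle\ge\mu\alpha r^2/4$, and

$$\|y-c'\|^2\le r^2(1-\mu\alpha/2+\alpha^2)\le r^2(1-2\beta)\le r^2(1-\beta)^2 .$$

If $\|y-x\|>\mu r/4$, then $y$ lies on one of the two descent curves to $c$, at a time at least $\mu r/8$. By (3.2),

$$\|y-c'\|\le r-\mu^2r/8+\alpha r\le(1-\beta)r. \qquad\square$$

**Theorem 3.1** (Simple Connectivity). *Let $\Omega$ satisfy $(P_\kappa)$ on $V$. If $c\in\Omega$ and $B(c,10\kappa r)\subset V$, then $\Omega\cap B(c,r)$ is path connected, and every continuous loop in it is null-homotopic in $\Omega\cap B(c,10\kappa r)$. In particular, every globally paratingentially Lipschitzian set is simply connected.*

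*Proof.* Path connectivity follows from Lemma 3.3. Regard a given loop as a map on the boundary of a disc $D$, and put $r_k:=(1-\beta)^kr$.

Divide the boundary into finitely many arcs whose images have diameter at most $\mu r/8$. Cut $D$ into the corresponding sectors, and map each dividing radius to a descent curve ending at $c$. By Lemma 3.4, the boundary of each sector is mapped into a ball of radius $r_1$ with center in $\Omega\cap B(c,\alpha r_0)$.

Each sector is a topological disc, so we can repeat the construction in it. After $k$ steps, $D$ is divided into finitely many discs. Their boundaries are mapped compatibly into $\Omega$, each into a ball of radius $r_k$ centered in $\Omega$. All centers lie within distance
$$\sum_{j\ge0}\alpha r_j=8\kappa r$$
of $c$. Thus Lemma 3.4 applies at every step.

On each disc of step $k$, extend the boundary map continuously into the corresponding Euclidean ball. This gives a continuous map $f_k:D\to X$ extending the original loop. We have $\|f_{k+1}-f_k\|_\infty\le3r_k$, and $f_k(D)$ lies within distance $r_k$ of the compact set $\Omega\cap B(c,8\kappa r)$. The maps therefore converge uniformly to the required null-homotopy. □

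### 3.3. Small Constants.

The next argument is standard in the critical point theory of distance functions; compare [3]. It explains why the examples in Section 4 are not visible when $\kappa$ is close to $1$.

**Proposition 3.2** (Retraction below $\sqrt2$). *If a nonempty set $\Omega$ satisfies $(P_\kappa)$ globally with $\kappa<\sqrt2$, then it is a retract of $X$.*

*Proof.* Put $\theta:=\sqrt{1-\kappa^{-2}}$ and $a:=\frac12-\theta^2>0$. If $x,x'$ are nearest points to $z\notin\Omega$, then Lemma 3.1(iii) gives
$$\tfrac12\|x-x'\|^2=\langle z-x,x'-x\rangle\le\theta\,d(z,\Omega)\|x-x'\|.$$
So any two unit vectors pointing from $z$ to nearest points have inner product at least $2a$.

These sets of unit vectors are outer semicontinuous in $z$. A partition of unity therefore gives a smooth field on $X\setminus\Omega$, of norm at most $1$, whose inner product with each of them is at least $a$. Along its flow, $d(\cdot,\Omega)$ decreases at rate at least $a$. The trajectory from $z$ ends on $\Omega$ and has length at most $d(z,\Omega)/a$. This bound and continuous dependence on initial data show that the endpoint map is a continuous retraction. □

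## 4. COMPLETE CHARACTERIZATION

**Theorem 4.1** (Characterization of Homotopy Types). *For a compact polyhedron $P$, the following are equivalent.*

(i) *$P$ is simply connected.*

(ii) *$P$ is homotopy equivalent to a globally paratingentially Lipschitzian subset of some Euclidean space.*

(iii) *$P$ is homotopy equivalent to a globally paratingentially Lipschitzian compact polyhedron.*

(iv) *$P$ is homotopy equivalent to a compact polyhedron $\Omega$ such that, for each $x'\in\Omega$, the only M-stationary point of (1.2) is $x'$.*

By Theorem 3.1 and Proposition 3.1, only (i)$\Rightarrow$(iii) remains. We first find a spherical model of $P$ on which spurious stationary points occur only along faces of dimension at least two. We remove them by taking a product with bent segments and perturbing the squared distance. Finally, we realize the perturbation by a new Euclidean embedding.

### 4.1. A Neighborly Model.

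**Lemma 4.1** (Full Two-Skeleton). *Every simply connected compact polyhedron is homotopy equivalent to a finite simplicial complex $K$ in which every set of at most three vertices is a simplex.*

*Proof.* Call a complex *generated* if all its edges can be marked by the following procedure. First mark the edges of a spanning tree. Then repeatedly mark the third edge of a triangle that has two marked edges.

*Step 1: a generated model exists.* A point is generated. By Theorem 2.2 and simplicial approximation, it suffices to treat the mapping cone of a simplicial map $f:S\to L$, where $L$ is generated and $S$ is a triangulated sphere of positive dimension.

Order the vertices of $S$. For each simplex $v_0<\dots<v_k$ of $S$ and each $i$, add to $L$ the simplex
$$\{v_0,\dots,v_i\}\cup f(\{v_i,\dots,v_k\})$$
with its faces. This is the simplicial mapping cylinder. If the vertices $v$ of $S$ are deleted in decreasing order, the link of each is a cone with apex $f(v)$. Hence the cylinder deformation retracts onto $L$ by a map restricting to $f$ on $S$. Adding a cone over $S$ gives a model of the mapping cone.

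Extend the spanning tree of $L$ by the edges $\{v,f(v)\}$ and one edge at the cone point. For an edge $v<w$ of $S$, the simplices $\{v,f(v),f(w)\}$ and $\{v,w,f(w)\}$ let us mark $\{v,f(w)\}$ and then $\{v,w\}$. Since $S$ is connected, all edges at the cone point can then be marked.

*Step 2: filling the two-skeleton.* Adding a new simplex together with one new facet, when its other facets are present, is an elementary expansion and preserves the homotopy type.

Join a new vertex $o$ to a root of the spanning tree of a generated model. Traverse the tree outward. For each tree edge $ab$, with $a$ nearer the root, add $ob$ and $oab$. Next follow the marking order: when $ac$ is marked by means of $abc$, add $oac$ and $oabc$. Now every edge not containing $o$ spans a triangle with $o$. For each missing edge $ab$, add $ab$ and $oab$. Finally, for each missing triangle $abc$, add $abc$ and $oabc$. All these operations are elementary expansions. □

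### 4.2. An Obtuse Realization.

Fix such a complex $K$ on the vertices $1,\dots,n$. Put $\eta:=1/(5n^2)$, and choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with
$$\langle v_i,v_j\rangle=\delta_{ij}-\eta .$$
This is possible because the matrix on the right is positive definite. Coordinates and supports will refer to this basis. For $x=\sum x_iv_i$, put $s(x):=\sum x_i$. Then

$$\langle x,v_i\rangle=x_i-\eta s(x),\qquad \|x\|^2\ge\tfrac12\sum_i x_i^2. \tag{4.1}$$

For $\sigma\in K$, let $L_\sigma$ and $C_\sigma$ be the subspace and the convex cone generated by $\{v_i:i\in\sigma\}$. Define

$$\Sigma:=\Big\{x\in\bigcup_{\sigma\in K}C_\sigma:\|x\|=1\Big\},$$
$$N_\sigma:=\{w\in L_\sigma^\perp:\langle w,v_j\rangle\le0\text{ whenever }\sigma\cup\{j\}\in K\}.$$

Radial projection identifies $\Sigma$ with $K$. For $x\in\Sigma$, let $\pi_x$ be the orthogonal projection onto $x^\perp$. For a pair $(x,x')$ we write $\lambda:=\langle x,x'\rangle$, so that $\pi_xx'=x'-\lambda x$. Since coordinates are nonnegative on $\Sigma$, we always have $\lambda>-1$.

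If $\operatorname{supp}x=\sigma$, then $T_\Sigma(x)$ contains $\pm\pi_xv_i$ for $i\in\sigma$. It also contains $\pi_xv_j$ when $\sigma\cup\{j\}\in K$. Taking limits of regular normals along sequences with a fixed support gives

$$w\in N_\Sigma(x)\ \Longrightarrow\ \pi_xw\in N_\sigma\ \text{ for some }\sigma\in K\text{ with }\sigma\supset\operatorname{supp}x. \tag{4.2}$$

Let $A$ be the set of $(x,x')\in\Sigma\times\Sigma$ such that $\lambda\le0$ and $x'-\lambda x\in N_\sigma$ for some simplex $\sigma\supset\operatorname{supp}x$. We call such a $\sigma$ a *witness*. The set $A$ is compact. A superscript $\top$ denotes the exchange of $x$ and $x'$.

**Lemma 4.2** (Stationary Pairs on $\Sigma$).

(i) *There is $\mu_0>0$ such that $d(x'-x,N_\Sigma(x))\ge\mu_0\|x'-x\|$ for all $x,x'\in\Sigma$ with $\lambda\ge0$.*

(ii) *On $A$ we have $\lambda<0$, and every witness has at least three vertices.*

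(iii) *The set $J:=A\cap A^\top$ is finite. If $(x,x')\in J$, its only witness is $\operatorname{supp}x$.*

*Proof.* We first show that

$$(C_{\sigma'}-C_\sigma)\cap N_\sigma=\{0\}\qquad\text{for all }\sigma,\sigma'\in K. \tag{4.3}$$

Let $w=y'-y\in N_\sigma$ with $y\in C_\sigma$ and $y'\in C_{\sigma'}$. If $\sigma\subset\sigma'$, then $\langle w,y'\rangle\le0=\langle w,y\rangle$, so $w=0$.

Otherwise take $i\in\sigma\setminus\sigma'$. By (4.1), $w_j=\eta s(w)$ for all $j\in\sigma$. In particular $\eta s(w)=-y_i\le0$. On the other hand,
$$(1-\eta|\sigma|)\,s(w)=\sum_{j\notin\sigma}y'_j\ge0 .$$
Hence $s(w)=0$, and all coordinates of $w$ vanish. This proves (4.3).

(i) The finitely many cones in (4.3) are closed. So there is $\mu_1>0$ with $d(w,N_\sigma)\ge\mu_1\|w\|$ on every $C_{\sigma'}-C_\sigma$. Apply this to $w=x'-\lambda x$. Then use (4.2) and
$$\|x'-\lambda x\|^2=1-\lambda^2\ge\tfrac12\|x'-x\|^2 .$$

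(ii) If $\lambda=0$, then (4.3) gives $x'=0$, which is impossible. If a witness $\sigma$ has at most two vertices, then $\sigma\cup\{j\}\in K$ for every $j$. Hence $1-\lambda^2=\langle x'-\lambda x,x'\rangle\le0$, contradicting $-1<\lambda\le0$.

(iii) Let $\sigma$ and $\sigma'$ witness $(x,x')$ and $(x',x)$. For $i\in\sigma\cap\sigma'$ we have both
$$\langle x',v_i\rangle=\lambda\langle x,v_i\rangle\quad\text{and}\quad\langle x,v_i\rangle=\lambda\langle x',v_i\rangle,$$
so $\langle x,v_i\rangle=0$. For $i\in\sigma\setminus\sigma'$ we have $\langle x,v_i\rangle=-\eta s(x')/\lambda$, a positive number independent of $i$. These conditions determine the unit vector $x\in L_\sigma$ from $(\sigma,\sigma')$. They also give $x_i\ge\eta s(x)>0$ for all $i\in\sigma$. The same argument applies to $x'$. □

### 4.3. Switches.

Let $Q:=\{(t,|t|/2):|t|\le1\}\subset\mathbb R^2$. This bent segment is globally paratingentially Lipschitzian, because a chord and an edge oriented in the same horizontal direction make an angle of at most $2\arctan\frac12<\pi/2$.

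The next lemma replaces the minimum of several numbers by a smooth function of those numbers and an auxiliary variable. When the auxiliary variable is stationary, the gradient selects exactly one of the numbers.

**Lemma 4.3** (Switch). *For each $m\ge1$ there are a smooth function $H:(\mathbb R^2)^{m-1}\times\mathbb R^m\to\mathbb R$ and a constant $C_0$ with the following properties for all $q\in Q^{m-1}$ and $p\in\mathbb R^m$.*

(i) *$|H(q,p)-\min_jp_j|\le C_0$ and $\sum_j|\partial H/\partial p_j|\le C_0$.*

(ii) *$\partial H/\partial p_j=0$ whenever $p_j>\min_kp_k+C_0$.*

(iii) *If $q$ is M-stationary for $H(\cdot,p)$ on $Q^{m-1}$, then $\nabla_pH(q,p)$ is a standard basis vector.*

*Proof.* For $m=1$ take $H=p_1$. For $m=2$, write $q=ae_++be_-$ with $e_\pm:=(\pm1,\frac12)$. Then $Q$ is given by $a,b\in[0,1]$ and $ab=0$. Put

$$\gamma(t):=\frac{1+3t^2}{3+t^2},\qquad\text{so that}\qquad t-\gamma(t)=\frac{(t-1)^3}{3+t^2}.$$

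Choose a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Define

$$g(q,t):=\zeta(t)\big[(1-a-b)\gamma(t)+(a-b)t\big]+(1-\zeta(t))\big[1-|t|+(a-b)\operatorname{sgn}t\big].$$

This function is smooth, and it is affine in $q$. The derivative $g_a$ has the sign of $t-1$, and $g_b$ has the sign of $-t-1$. They are never both nonnegative, so $-\nabla_qg$ is never a regular normal at the corner of $Q$. M-stationarity therefore leaves the following cases.

- $b=0$ and $g_a=0$. Then $t=1$ and $g_t=(1-a)\gamma'(1)+a=1$.
- $q=e_+$ and $g_a\le0$. Then $t\le1$. Since $g(e_+,t)=t$ for $t\le2$, again $g_t=1$.
- The two mirror images of these cases, in which $g_t=-1$.

Thus
$$h(q,p_1,p_2):=\tfrac12(p_1+p_2)+g\big(q,\tfrac12(p_1-p_2)\big)$$
satisfies (iii). Properties (i) and (ii) follow from the formula for $g$ when $|t|\ge3$.

For larger $m$, set $H_m:=h(q_{m-1},H_{m-1},p_m)$, where $H_{m-1}$ depends on the other variables. Properties (i) and (ii) follow by the chain rule, with a larger constant. At an M-stationary point, the gradient of $h$ in its last two arguments is $(0,1)$ or $(1,0)$. In the first case (iii) holds. In the second, $(q_1,\dots,q_{m-2})$ is M-stationary for $H_{m-1}$, and induction applies. □

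### 4.4. Removing the Stationary Pairs.

**Proposition 4.1** (Symmetric Perturbation). *There are $m\ge1$ and a smooth function $E(z,z')$ of $z=(x,q)$ and $z'=(x',q')$ in $\mathbb R^n\times(\mathbb R^2)^{m-1}$ with the following properties.*

(i) *$E(z,z')=E(z',z)$, and for some $r>0$ we have $E=0$ whenever $\|x-x'\|<r$.*

(ii) *If $z,z'\in Z:=\Sigma\times Q^{m-1}$ and $\langle x,x'\rangle\le0$, then $z$ is not M-stationary on $Z$ for $\frac12\|x-x'\|^2+E(z,z')$.*

*Proof.* **Step 1: construction.** For $w\in\mathbb R^n$ put
$$\ell_w(x,x'):=\big\langle w,\;x'-\langle x,x'\rangle x\big\rangle .$$

For $\omega=(x,x')\in J$, the space $L_{\operatorname{supp}x}\cap x^\perp$ has dimension at least two, by Lemma 4.2(ii) and (iii). Since $\omega\ne\omega^\top$, we can choose unit vectors $w_\omega$ in these spaces such that

$$\langle w_\omega,w_{\omega^\top}\rangle=0 . \tag{4.4}$$

This choice will keep the perturbations for $x$ and for $x'$ from interfering with each other.

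We use the index set $I:=\{1,\dots,n\}\sqcup J$ and put
$$W_i:=\{v_j:j\ne i\},\qquad W_\omega:=\{w_\omega\}.$$
A *branch* is a pair $(\iota,t)$ with $\iota\in I$ and $t\in\{-1,1\}^{W_\iota}$. Let $m$ be the number of branches, and take $H$ and $C_0$ from Lemma 4.3.

Choose open neighborhoods $U_\omega$ of the points $\omega\in J$ in $\Sigma\times\Sigma$, with disjoint closures and with $U_{\omega^\top}=U_\omega^\top$. By (4.4) and Lemma 4.2(ii), they can be taken so small that

$$w_\omega\in L_{\operatorname{supp}x},\qquad \lambda\|\pi_xw_\omega\|^2+C_0\,|\langle w_{\omega^\top},\pi_xw_\omega\rangle|<0\qquad\text{on }\overline{U_\omega}. \tag{4.5}$$

Put $U:=\bigcup_\omega U_\omega$. Choose smooth functions $b_\iota\ge0$ on $\mathbb R^n\times\mathbb R^n$ with zero sets

$$b_\omega^{-1}(0)=\overline{U_\omega},\qquad b_i^{-1}(0)=\{(x,x')\in(\Sigma\times\Sigma)\setminus U:x_i=\max_jx_j\}.$$

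These closed sets cover $\Sigma\times\Sigma$, and $\nabla b_\iota=0$ wherever $b_\iota=0$.

The compact sets $A$ and $A^\top\setminus U$ are disjoint. Choose a smooth $\chi:\mathbb R^n\times\mathbb R^n\to[0,1]$ that equals $1$ near $A$ and has compact support in $\{\lambda<0\}$ disjoint from $A^\top\setminus U$.

For $\varepsilon>0$, let $p^\varepsilon(x,x')\in\mathbb R^m$ have the components

$$p^\varepsilon_{\iota,t}:=b_\iota-\sqrt\varepsilon\sum_{w\in W_\iota}t_w\arctan\frac{\ell_w}{\sqrt\varepsilon}.$$

Define

$$R_\varepsilon(x,q,x'):=\chi(x,x')\,\varepsilon^2H\big(q,\varepsilon^{-2}p^\varepsilon(x,x')\big),$$
$$G_\varepsilon(z,z'):=R_\varepsilon(x,q,x')+R_\varepsilon(x',q',x).$$

The function $E:=\varepsilon G_\varepsilon$ satisfies (i). We show that it satisfies (ii) for all small $\varepsilon$.

Since $\min_\iota b_\iota=0$ on $\Sigma\times\Sigma$, Lemma 4.3(i) gives, uniformly on $Z\times Z$,

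$$\varepsilon^2H(q,\varepsilon^{-2}p^\varepsilon)=O(\sqrt\varepsilon),\qquad \nabla_xG_\varepsilon=O(1). \tag{4.6}$$

Call a branch *active* if the corresponding partial derivative of $H$ is nonzero. By Lemma 4.3(ii), an active branch satisfies

$$p^\varepsilon_{\iota,t}\le\min p^\varepsilon+C_0\varepsilon^2,\qquad\text{and hence}\qquad b_\iota=O(\sqrt\varepsilon). \tag{4.7}$$

**Step 2: consequences of stationarity.** Suppose that (ii) fails at pairs $(z,z')$ along a sequence $\varepsilon\downarrow0$. We suppress the sequence index. By (4.2), after passing to a subsequence, there is a fixed simplex $\sigma\supset\operatorname{supp}x$ with

$$x'-\lambda x-\varepsilon\,\pi_x\nabla_xG_\varepsilon\in N_\sigma .$$

We may assume that $(x,x')\to(\bar x,\bar x')$. By (4.6), the limit belongs to $A$ and has witness $\sigma$. Thus $\bar\lambda:=\langle\bar x,\bar x'\rangle<0$ and $|\sigma|\ge3$. Moreover,

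$$\ell_w(x,x')=\varepsilon\langle\pi_xw,\nabla_xG_\varepsilon\rangle=O(\varepsilon)\qquad\text{for }w\in L_\sigma. \tag{4.8}$$

For small $\varepsilon$ we have $\chi=1$ near $(x,x')$. So $q$ is M-stationary for $H(\cdot,\varepsilon^{-2}p^\varepsilon(x,x'))$. By Lemma 4.3(iii), there is an active branch $(\iota,t)$, fixed along a further subsequence, such that

$$\nabla_xR_\varepsilon(x,q,x')=\nabla_xp^\varepsilon_{\iota,t}(x,x'). \tag{4.9}$$

By (4.7), $b_\iota(\bar x,\bar x')=0$.

Compare this branch in (4.7) with the one obtained by reversing a single sign $t_w$. We get $\arctan(t_w\ell_w/\sqrt\varepsilon)\ge-\frac12C_0\varepsilon^{3/2}$. Hence $t_w\ell_w\ge-C_0\varepsilon^2$ for all $w\in W_\iota$ and all small $\varepsilon$. Put

$$y:=\sum_{w\in W_\iota\cap L_\sigma}t_ww,\qquad u:=\pi_{\bar x}y .$$

Then (4.8) gives

$$\liminf\,\langle\pi_xy,\nabla_xG_\varepsilon\rangle=\liminf\,\frac1\varepsilon\sum_{w\in W_\iota\cap L_\sigma}t_w\ell_w\ \ge\ 0. \tag{4.10}$$

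**Step 3: the same derivative is negative.** We have $u\in L_\sigma$ and $u\perp\bar x$. Since $\bar x'-\bar\lambda\bar x\perp L_\sigma$, also $u\perp\bar x'$. At $(\bar x,\bar x')$, therefore,

$$\langle u,\nabla_x[\ell_w(x,x')]\rangle=-\bar\lambda\langle w,u\rangle,\qquad \langle u,\nabla_x[\ell_w(x',x)]\rangle=\langle w,u\rangle. \tag{4.11}$$

Along a subsequence, the factors $(1+\ell_w^2/\varepsilon)^{-1}$, $w\in W_\iota$, converge to numbers $\theta_w\in[0,1]$. By (4.8), $\theta_w=1$ when $w\in L_\sigma$. From (4.9) and (4.11),

$$\langle\pi_xy,\nabla_xR_\varepsilon(x,q,x')\rangle\longrightarrow\bar\lambda\Big(\|u\|^2+\sum_{w\in W_\iota\setminus L_\sigma}t_w\theta_w\langle w,u\rangle\Big). \tag{4.12}$$

*Case 1: $\iota=i$ is a vertex.* Then $(\bar x,\bar x')\notin U$, so $(\bar x',\bar x)\in A^\top\setminus U$. By the choice of $\chi$, the second summand of $G_\varepsilon$ vanishes near the limit.

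Also $\bar x_i=\max_j\bar x_j$, so $i\in\sigma$. Take $j\in\sigma\setminus\{i\}$ and write $u=y-a\bar x$. Then $u_i=-a\bar x_i$ and $u_j=\pm1-a\bar x_j$, so $\max(|u_i|,|u_j|)\ge\frac12$. By (4.1), $\|u\|>\frac13$.

For $k\notin\sigma$, (4.1) gives $|\langle v_k,u\rangle|=\eta|s(u)|\le\eta\sqrt{2n}\,\|u\|$. The sum in (4.12) thus has absolute value at most
$$n\eta\sqrt{2n}\,\|u\|<\tfrac13\|u\|<\|u\|^2 .$$
The limit (4.12) is negative, contradicting (4.10).

*Case 2: $\iota=\omega\in J$.* Then $(\bar x,\bar x')\in\overline{U_\omega}$. By (4.5), $w_\omega\in L_\sigma$. So $u=\pm\pi_{\bar x}w_\omega$, and the limit (4.12) equals $\bar\lambda\|u\|^2$.

Consider the second summand of $G_\varepsilon$. If $(\bar x',\bar x)\notin\operatorname{supp}\chi$, it vanishes near the limit. Otherwise $(\bar x',\bar x)\in A^\top\cap\operatorname{supp}\chi\subset U$, so this pair lies in $U_{\omega^\top}$. There, $b_{\omega^\top}$ is the only one of the functions $b_\iota$ that vanishes. By (4.7), for small $\varepsilon$ only branches with index $\omega^\top$ are active in $R_\varepsilon(x',q',x)$. The term containing $\nabla\chi$ tends to zero by (4.6).

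In both situations, Lemma 4.3(i) and (4.11) give

$$\limsup\,\langle\pi_xy,\nabla_xG_\varepsilon\rangle\le\bar\lambda\|u\|^2+C_0|\langle w_{\omega^\top},u\rangle| .$$

The right side is negative by (4.5). This again contradicts (4.10). □

### 4.5. Euclidean Realization.

The next lemma uses the classical correspondence between positive semidefinite kernels and Euclidean distances [15].

**Lemma 4.4** (Realization of a Symmetric Objective). *Let $Z\subset X$ be nonempty and compact. Let $E$ be a smooth symmetric function on $X\times X$ that vanishes when $\|z-z'\|<r$, for some $r>0$. Put $\delta(z,z'):=\frac12\|z-z'\|^2+E(z,z')$. Suppose that, for some $\mu>0$ and all distinct $z,z'\in Z$, there is a unit vector $u\in T_Z(z)$ with*

$$\langle\nabla_z\delta(z,z'),u\rangle\le-\mu\|z-z'\| . \tag{4.13}$$

*Then there is a smooth map $F$ from $X$ to a Euclidean space such that $\{(z,F(z)):z\in Z\}$ is globally paratingentially Lipschitzian.*

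*Proof.* Let $B$ be a ball containing $Z$. Extend $E|_{B\times B}$ to a smooth symmetric function that is periodic in each coordinate, with period larger than $\operatorname{diam}B+r$. Let $f_1,f_2,\dots$ be the real trigonometric basis for this period. Choose
$$E_1(z,z')=\sum_{j,k\le M}a_{jk}f_j(z)f_k(z'),\qquad a_{jk}=a_{kj},$$
such that the Hessian of $E_1-E$ has norm at most $\mu/4$ on $B\times B$.

Let $g\ge0$ be a nonzero, smooth, radial, radially nonincreasing function supported in $B(0,r/4)$. Put $\psi:=g*g$. Writing $g$ as an integral of indicators of balls shows that $\psi$ is also radial and radially nonincreasing. Periodizing $\psi$ gives
$$\psi(z-z')=\sum_kc_kf_k(z)f_k(z')\qquad\text{in }C^2(B\times B).$$
Each $c_k$ is a positive multiple of the square of a value of the real Fourier transform of $g$. So $c_k\ge0$. If the support of $g$ is small enough, then $c_1,\dots,c_M>0$.

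Choose $L>0$ such that $L\operatorname{diag}(c_1,\dots,c_M)-(a_{jk})$ is positive semidefinite. For $M'\ge M$, the kernel
$$\mathcal K(z,z'):=L\sum_{k\le M'}c_kf_k(z)f_k(z')-E_1(z,z')$$
then has the form $\langle F(z),F(z')\rangle$ with $F:X\to\mathbb R^{M'}$ smooth. For large $M'$ we have, on $B\times B$,
$$\mathcal K(z,z')=L\psi(z-z')-E(z,z')+e(z,z'),$$
where the Hessian of $e$ has norm at most $\mu/2$.

Put $\Phi:=(\mathrm{id},F)$, and let $\nabla_1$ denote the gradient in the first argument. Since $\nabla\psi(0)=0$ and $E$ vanishes near the diagonal,

$$\nabla_z\tfrac12\|\Phi(z)-\Phi(z')\|^2=\nabla_z\delta(z,z')-L\nabla\psi(z-z')+\big[\nabla_1e(z,z)-\nabla_1e(z,z')\big].$$

The bracket has norm at most $\frac\mu2\|z-z'\|$.

Take $u$ from (4.13). If $\|z-z'\|\ge r$, then $\nabla\psi(z-z')=0$. Otherwise (4.13) gives $\langle z-z',u\rangle<0$, so $\langle\nabla\psi(z-z'),u\rangle\ge0$. In both cases,

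$$\langle\Phi'(z)u,\Phi(z')-\Phi(z)\rangle\ge\tfrac\mu2\|z-z'\|.$$

The vector $\Phi'(z)u$ is tangent to $\Phi(Z)$, and $\Phi$ is Lipschitz on $B$. Lemma 3.1(i) completes the proof. □

*Proof of Theorem 4.1.* Let $P$ be simply connected. Take $K$ from Lemma 4.1, and $Z$ and $E$ from Proposition 4.1. Since $Q$ is contractible, $Z$ is homotopy equivalent to $P$. For $\rho\ge0$ put

$$\delta_\rho(z,z'):=\tfrac12\|x-x'\|^2+\tfrac{\rho^2}2\|q-q'\|^2+E(z,z').$$

On the compact set of pairs with $\lambda\le0$, the function $d(-\nabla_z\delta_0,N_Z(z))$ is lower semicontinuous, and it is positive by Proposition 4.1. It therefore has a positive lower bound. The same holds for $\delta_\rho$ with a small $\rho>0$, which we now fix.

On pairs with $\lambda\ge0$, both $E$ and its gradient vanish, by the choice of $\chi$. There Lemma 4.2(i) and the property of $Q$ give a lower bound proportional to $\|z-z'\|$. Thus, for some $\mu>0$,

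$$d(-\nabla_z\delta_\rho(z,z'),N_Z(z))\ge\mu\|z-z'\|\qquad\text{on }Z\times Z .$$

By (3.1), this yields tangent vectors as in (4.13). After the linear change of variables $q\mapsto\rho q$, Lemma 4.4 applies with different constants. It gives a globally paratingentially Lipschitzian set $\Omega_0$ homeomorphic to $Z$.

It remains to make this set polyhedral. Realize $K$ with vertices $v_1,\dots,v_n$, and let $P_0$ be the product of this realization with $Q^{m-1}$. Radial projection, the rescaling and the graph map together give $\Omega_0=\Psi(P_0)$, where $\Psi$ is smooth near $P_0$ and bi-Lipschitz on $P_0$. Extend $\Psi|_{P_0}$ to a smooth compactly supported map.

Let $\Psi_h$ be its piecewise affine interpolant on the standard simplicial subdivision of a cubical grid of mesh $h$. The Lipschitz constant of $\Psi_h-\Psi$ tends to zero with $h$. For small $h$, the compact polyhedron $\Psi_h(P_0)$ is homeomorphic to $P_0$. It is globally paratingentially Lipschitzian by Lemma 3.2, applied to $(\Psi_h-\Psi)\circ\Psi^{-1}$ on $\Omega_0$. □

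## 5. SHARPNESS OF THE LOCAL RESULT

Polyhedra are locally contractible, so Theorem 4.1 does not by itself settle the local question. We do so by stringing shrinking copies along a line.

**Theorem 5.1** (Homotopy Types at Small Scales). *Let $P$ be a simply connected compact polyhedron. There is a globally paratingentially Lipschitzian set $\Omega\ni0$ such that every neighborhood of $0$ contains a retract of $\Omega$ homotopy equivalent to $P$.*

*Proof.* By Theorem 4.1, there is a compact polyhedron $\Gamma\subset Y$ that is homotopy equivalent to $P$ and satisfies $(P_{1/\mu})$ globally for some $\mu\in(0,1]$. We may assume that $0\in\Gamma\subset\mathbb B$. Put $c:=\mu/16$ and $a:=c\mu/2$. Define

$$D:=\{(t,y):y\in\Gamma,\ |t|\le1-c\|y\|\},\qquad D^+:=D\cup(\mathbb R\times\{0\}).$$

The map $(t,y)\mapsto(t-ct\|y\|,y)$ takes $[-1,1]\times\Gamma$ homeomorphically onto $D$. By Lemma 3.2, $D$ is globally paratingentially Lipschitzian.

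At each $(t,y)\in D^+$ and for each sign $e$, there is a unit tangent vector $(u_0,u_1)$ with

$$eu_0\ge a,\qquad\langle u_1,y\rangle\le0. \tag{5.1}$$

Indeed, $(e,0)$ works unless $y\ne0$ and $et=1-c\|y\|$. In that case take a unit vector $v\in T_\Gamma(y)$ with $b:=-\langle v,y\rangle/\|y\|\ge\mu$, and normalize the tangent vector $(ecb,v)$.

If $(t,y)\in D$ and $|t'|>1$, then $|t'-t|\ge c\|y\|$. For the chord between $(t,y)$ and $(t',0)$, use (5.1) at the first point and a horizontal vector at the second. Lemma 3.1(i) then holds with a uniform constant. All other chords have both ends in $D$ or both on the axis. So $D^+$ is globally paratingentially Lipschitzian.

Now put
$$D_j:=2^{-j}\Big((1,0)+\frac a{16}D\Big),\qquad\Omega:=(\mathbb R\times\{0\})\cup\bigcup_{j\ge1}D_j .$$
The set $\Omega$ is closed. Points $(t,y)$ and $(t',y')$ in different sets $D_j$ satisfy $\|y-y'\|\le\frac a2|t-t'|$. So (5.1) provides a unit tangent vector whose inner product with their chord is at least $\frac a2|t-t'|$. Any other pair lies in a single similar copy of $D^+$ contained in $\Omega$. Thus $\Omega$ is globally paratingentially Lipschitzian.

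To retract $\Omega$ onto $D_j$, send everything to the left of $D_j$ to its left tip and everything to the right to its right tip. □

**Example 5.1** (Failure of Local Contractibility). Let $P$ be a triangulated two-sphere. The resulting set is paratingentially Lipschitzian at $0$ in the sense of [16]. Every neighborhood of $0$ contains a map of the two-sphere that is not null-homotopic in $\Omega$. In particular, $\Omega$ is not locally contractible at $0$ and is not a neighborhood retract.

## 6. GLOBAL STRONG STABILITY

In [16, Theorem 4.1], the relative strong Aubin property at a point is characterized by inner semicontinuity and the strict graphical derivative. We now pass from that pointwise property to global solutions. Path lifting is the classical method for such statements; see [6]. Here Lemma 3.4 supplies the absence of monodromy.

**Theorem 6.1** (Global Lipschitz Branches). *Let $\Omega$ satisfy $(P_\kappa)$ globally, and let $S:X\rightrightarrows Y$ be such that $\operatorname{gph}S|_\Omega$ is closed. Suppose that $S$ has the strong Aubin property relative to $\Omega$ at every point of this graph, with modulus at most $l<\infty$. Then through each point of the graph there passes exactly one continuous selection of $S$ defined on all of $\Omega$, and this selection is $\kappa l$-Lipschitz. In particular, the cardinality of $S(x)$ does not depend on $x\in\Omega$.*

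*Proof.* Let $\gamma$ be a $1$-Lipschitz path in $\Omega$. From each $y\in S(\gamma(0))$, the localizations give a unique local continuous lift $y(t)\in S(\gamma(t))$. The lift is $l$-Lipschitz. Since the graph is closed, it extends to the whole path.

Suppose that some Lipschitz loop has a lift that is not closed. Place the loop in a ball $B(c,r)$ with $c\in\Omega$. Divide it at points $x_0,\dots,x_k=x_0$ into arcs of length at most $r/(8\kappa)$. Join these points to $c$ by descent curves, using the same curve for $x_0$ and $x_k$. Lift each descent curve, starting from the given lift of the loop.

The resulting endpoints $y_0,\dots,y_k\in S(c)$ satisfy $y_0\ne y_k$, by uniqueness of lifts. Hence $y_j\ne y_{j+1}$ for some $j$. So one of the loops of Lemma 3.4 has a nonclosed lift that meets the original lift. This loop has length at most $3\kappa r$ and lies in a ball of radius $(1-\beta)r$ centered in $\Omega$.

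Iterating, we obtain nonclosed lifted loops in the graph whose lengths are summable, each meeting the previous one. They converge to a point of the closed graph. This contradicts the existence of a single-valued localization at that point.

All lifts of Lipschitz loops are therefore closed. Lifting paths from a given point of the graph now defines a selection on $\Omega$. It is $\kappa l$-Lipschitz by Lemma 3.3. Two continuous selections agree on a set that is open and closed in the connected set $\Omega$, which gives uniqueness. □

**Remark 6.1.** The local version of (1.1) would not suffice, even together with joining curves of length at most $\kappa\|x-x'\|$. The complex square root over the unit circle is a counterexample.

**Example 6.1** (Nonisolated Solutions). Theorem 6.1 has no analogue for regular systems with curves of solutions. By Theorem 4.1, there are a globally paratingentially Lipschitzian compact polyhedron $\Omega$ and a homotopy equivalence $\varphi:\Omega\to\mathbb S^2$. By approximation, we may take $\varphi$ to be smooth near $\Omega$. Put
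$$S(x):=\{y\in\mathbb R^3:\|y\|^2=1,\ \langle\varphi(x),y\rangle=0\}.$$
The Jacobian in $y$ has full rank at every solution, so a smooth local selection passes through each of them. A continuous selection $s$ on $\Omega$ would give a homotopy $\varphi\cos t+s\sin t$ from $\varphi$ to $-\varphi$. The identity and the antipodal map of $\mathbb S^2$ would then be homotopic, which is false.

## 7. CONCLUSIONS

For closed sets in finite dimensions, the angle condition of Shi and Chao forces simple connectivity when imposed globally, and local simple connectivity when imposed locally. Among the homotopy types of compact polyhedra it forces nothing more, even at arbitrarily small scales. The first fact is enough to extend uniformly strongly stable solutions over a globally paratingentially Lipschitzian set. The second shows that arguments based on retractions or local contractibility do not carry over from prox-regular sets to the whole class.

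Our construction gives no useful bounds on the ambient dimension or on $\kappa$. We do not know the least dimension of a noncontractible example. Nor do we know the infimum of the constants of such examples, which is at least $\sqrt2$ by Proposition 3.2.
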